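# Federated Bayesian Optimization via a Single Round of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In *federated Bayesian optimization* (FBO), $N$ agents each make $T$ noisy queries to similar black-box functions and communicate through a server. Known protocols that match the regret of a centralized learner use a growing number of communication rounds. We show that one round can be enough. For the Matérn-$\nu$ kernel in dimension $D$ and every $T\ge N^{2\nu/D}$, our protocol attains the centralized minimax regret up to logarithmic factors. Each agent uploads polylogarithmically many numbers once, and the server replies with a single point. The time of the round must depend on the observations: if rounds are scheduled in advance, every fixed number of them loses a power of $N$. More generally, we determine the minimax regret of FBO, up to logarithmic factors, for every number of agents, horizon, number of rounds and bound on heterogeneity. This shows that the threshold on $T$ is sharp, and that for the squared exponential kernel one round reduces regret by a factor of at most about $N^{1/4}$. The main theorem also covers finite-armed bandits.

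## 1 Introduction

*Bayesian optimization* (BO) maximizes an expensive function from noisy evaluations. Dai, Low and Jaillet [3] introduced its federated version, in which agents such as phones or hospitals work on related objectives without pooling their raw data. Their algorithm, *federated Thompson sampling* (FTS), needs in its basic form only one message from each agent. Its guarantee says that dissimilar agents cannot prevent convergence, but the bound does not improve with the number of agents. Later work attains the regret of a centralized learner by communicating repeatedly [16]. This leaves open how much a single exchange can achieve and what each further round is worth. We answer both questions when all agents run concurrently and the regret of each is counted.

The first challenge is timing. An early round has little information to share, while a late round leaves the agents to pay for a long solitary search. The right time depends on the unknown function. We therefore let any agent call the round. The agent must decide from its own data whether the *other* agents are accumulating too much regret. It does so by treating a random part of its own search as a stand-in for theirs.

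The second challenge is that a round called early is also the last one, so it must identify a point that is good for the whole remaining horizon. We arrange the search so that an early call occurs only when good regions are rare. In that case, every agent who has found the best region has already concentrated on it. The resulting guarantee on the amount of data in that region does not depend on when the call occurs.

The third challenge concerns lower bounds. When agents can call rounds, their silence carries information, which the usual arguments for batched learning do not account for. We show that the silence of $N$ agents reveals little when no single agent could detect the signal.

This paper gives the resulting protocol (Section 3) and matching lower bounds (Section 4). Theorem 1 determines the minimax regret with $r$ rounds and shows when one round matches centralized learning. Theorem 2 determines the minimax regret with scheduled rounds. Theorem 3 shows that the one-round protocol can work without knowing how similar the agents are, while remaining no-regret under arbitrary heterogeneity.

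## 2 Background

**Kernels and Function Classes.** Let $\mathcal X=[0,1]^D$, and let $k$ be the Matérn kernel of smoothness $\nu>0$ or the *squared exponential* (SE) kernel, with a fixed length scale and $k(x,x)=1$. The objectives lie in the ball $\mathcal F=\{f:\|f\|_k\le B\}$ of the *reproducing kernel Hilbert space* (RKHS). Our proofs use only two properties of this ball.

**Definition 1.** Let $\kappa\ge1$ and $p\ge0$. A class $\mathcal F$ of functions $\mathcal X\to[-B,B]$ that attain their maxima is *$(\kappa,p)$-regular* if the following hold for some integer $C_0\ge1$.

- **(R1)** For every $T\ge1$, there is a set $G\subset\mathcal X$ with $|G|\le\kappa(2T)^{C_0}$ and $\max_Gf\ge\max f-1/T$ for all $f\in\mathcal F$. There is also a linear space $\mathcal P$ of functions on $G$, containing the constants, of dimension $m\le C_0\log^{C_0}(3T)$, with the following property. For each $\delta\in[1/T,1]$, the set $G$ has a partition into at most $C_0\kappa\delta^{-p}$ nonempty *cells*, on each of which every $f\in\mathcal F$ is uniformly within $\delta/(128(m+1))$ of a member of $\mathcal P$. We call this the partition of *resolution* $\delta$.
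- **(R2)** For every $\delta\in(0,1/C_0]$, there is a finite family $\mathcal F_\delta\subset\mathcal F$, closed under negation and bounded in absolute value by $\delta$, such that
$$\operatorname{avg}_h\max h\ge\delta/2,\qquad \operatorname{avg}_h h(x)^2\le C_0\delta^{2+p}/\kappa\quad\text{for all }x.$$
Here $\operatorname{avg}_h$ is the average over $h\in\mathcal F_\delta$.

**Lemma 1.** *The Matérn ball is $(1,D/\nu)$-regular and the SE ball is $(1,0)$-regular. The class $[-1,1]^\kappa$ of bandits with $\kappa\ge2$ arms is $(\kappa,0)$-regular with $C_0=1$.*

The proof is in Appendix A. Put $\eta=1/(2+p)$ and $\varepsilon(v)=(\kappa/v)^\eta$, so that
$$\delta\ge\varepsilon(v)\iff\kappa\delta^{-p}\le v\delta^2.\tag{1}$$
Thus $\eta=\nu/(2\nu+D)$ for the Matérn kernel, and $\eta=1/2$ in the other two cases. We assume $T\ge\kappa$ and define
$$\rho_{\rm solo}=T\varepsilon(T),\qquad\rho_{\rm cen}=T\varepsilon(NT),\qquad\Gamma=NT\varepsilon(NT)^2.$$
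Up to logarithms, $\rho_{\rm solo}$ is the minimax regret of an isolated agent, and $\rho_{\rm cen}=\sqrt{T\Gamma/N}$ is the per-agent regret of a centralized learner with $NT$ queries [13, 19]. For both kernels, $\Gamma$ is the maximum information gain $\gamma_{NT}$ up to logarithms [8]. These facts serve only to interpret the results.

**Problem Setting.** Agent $n\in\{1,\dots,N\}$ has an objective $f_n\in\mathcal F$. Following [3], we measure heterogeneity in the supremum norm: $\|f_n-f_{n'}\|_\infty\le d$ for all $n,n'$. In step $t=1,\dots,T$, every agent queries a point $x_{n,t}$ and observes $f_n(x_{n,t})$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The regret per agent is
$$R_T=\frac1N\sum_{n=1}^N\sum_{t=1}^T\big(\max f_n-f_n(x_{n,t})\big).$$

After any step, any agent may call a *round*, as in the event-triggered protocols of [11, 21]. Every agent then uploads a message, and the server broadcasts a reply. An agent's decisions may depend on random seeds, its own observations, and the times and broadcasts of earlier rounds.

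A *triggered protocol with $r$ rounds* is any such protocol in which no call is made after the $r$-th round. It is *scheduled* if the calls depend only on the seeds and on the times and broadcasts of earlier rounds. A scheduled protocol may therefore choose the time of the next round adaptively during the current one.

Let $\mathcal R_r$ and $\mathcal R_r^{\rm sch}$ be the minimax values of $\mathbb ER_T$ over these two classes, when $N,T,d,\sigma$ and $\mathcal F$ are known. Message sizes are unrestricted in these definitions.

Unless stated otherwise, constants $c,C>0$ depend only on $B,\sigma,p,C_0$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors $C\log^C(3NT)$.

## 3 Federated Bayesian Optimization with Few Rounds

### 3.1 Building Blocks

Let $L=\lceil C\log(3NT)\rceil\ge2$ with $C$ sufficiently large, and put
$$H=\lceil512\sigma^2mL\rceil,\qquad b(\lambda)=\lceil H/\lambda^2\rceil.$$

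**Sweep.** Let $A$ be a nonempty subset of a cell. There are points $z_1,\dots,z_{m'}\in A$, with $m'\le m$, and functions $w_i\in\mathcal P$ such that, on $A$,
$$|w_i|\le1\qquad\text{and}\qquad P=\sum_iP(z_i)w_i\quad\text{for all }P\in\mathcal P.$$
To obtain them, take a basis of $\mathcal P|_A$, choose the points that maximize the absolute determinant of its evaluation matrix, and apply Cramer's rule. This is a barycentric spanner [2]. A *sweep* of $A$ by one agent queries each $z_i$ once, observes $y_i$, and returns the function $\sum_iy_iw_i$ on $A$.

**Filter.** Given an estimate $\hat f$ on a set $A$, *filtering at level $\lambda$* keeps the points with $\hat f(x)\ge\max_A\hat f-\lambda/2$.

**Elimination.** An agent *eliminates on $A$ down to level $2^{-j}$* by processing the levels $\lambda=1,\frac12,\dots,2^{-j}$ in turn. At each level, it averages $b(\lambda)$ fresh sweeps of the surviving part of each cell. It then filters the whole surviving set at level $\lambda$.

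**Pooling.** The server *pools at level $\delta$* by taking the points covered by at least $b(\delta)$ reported sweeps, averaging the sweeps that cover each point, and filtering at level $\delta$. If no point is covered that often, it keeps an arbitrary point.

**Survey.** Suppose agent $n$ holds a nonempty set $A^n\subset G$. A *survey at level $\delta$* assigns $b(\delta)$ sweeps to each cell of resolution $\delta$ and divides all these sweeps evenly among the agents. An agent assigned to a cell sweeps the intersection of that cell with $A^n$, if it is nonempty. The survey ends at a predetermined time with a round, in which the server pools at level $\delta$.

An agent with nothing to do *waits* by querying one of its surviving points. Every procedure is cut off at step $T$.

### 3.2 Federated Shrinking Search (FSS)

The protocol takes a regret target $\rho$ with $\max\{1,\rho_{\rm cen}\}\le\rho\le T$. Define
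$$t_1=\min\{T,\rho^2\},\qquad t_{i+1}=\min\Big\{T,\frac{\rho}{\varepsilon(Nt_i)}\Big\}\ \ (i\ge1),\qquad\delta_i=\frac{\rho}{t_{i+1}}\ \ (i\ge0).\tag{2}$$
Let $\lambda_j=2^{-j}$, and let $J$ be the largest integer with $\lambda_J\ge\delta_0$. Set
$$M=16C_0L,\quad W=2(M+1)L+2,\quad k_j=\lceil\rho\lambda_j\rceil,\quad s_j=\lceil4C_0LH\rho/\lambda_j\rceil.$$
Stage $j$ lasts exactly
$$\ell_j=m(M+3)k_j\sum_{i=0}^{j+2}b(2^{-i})+mWs_j$$
steps, which is enough for the work assigned to it below.

> **Algorithm 1: Federated Shrinking Search**
>
> 1. **For** stage $j=0,\dots,J$, until a round is called, each agent independently does the following.
>    - (a) Draw a *list* of $k_j$ *reference* cells and $Mk_j$ *extra* cells, uniformly with replacement, from the partition of resolution $\delta_1$.
>    - (b) Eliminate on the union of the list down to level $\lambda_j/4$.
>    - (c) If the survivors meet at most $W$ cells, make $s_j$ fresh sweeps of the surviving part of each.
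>    - (d) Wait until the stage ends. Call a round if no point of a reference cell survived level $\lambda_j$, or if $j=J$.
> 2. In the first round, the agents report the sweeps from step (c) of the last stage. The server pools at level $\delta_1$ and obtains a set $A_1$.
> 3. **For** $i=2,\dots,r$, all agents hold $A_{i-1}$ and run a survey at level $\delta_i$, which gives $A_i$.
> 4. All agents query a maximizer of the server's last estimate for the remaining steps.

The idea is as follows, ignoring logarithms. In stage $j$, a list has about $\rho\lambda_j$ cells and the stage lasts about $\rho/\lambda_j$ steps. As long as a typical list contains a point within $\lambda_j$ of the optimum, the stage costs each agent about $\rho$. Once this fails, an agent who holds the best cell sees all its reference cells eliminated and calls the round.

At that moment good cells are rare, so each holder of the best cell has devoted about $\rho/\lambda_j$ queries to it. If there are $K$ cells, there are about $N\rho\lambda_j/K$ holders. The product of these two numbers is $N\rho^2/K$, whichever stage ends in the call.

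### 3.3 Comparison with Other Protocols

For $r=1$, an agent reports on at most $W$ cells. In each cell, its survivors are described by at most $J+3$ members of $\mathcal P$ and as many thresholds, and its averaged sweep is one more member of $\mathcal P$. The upload therefore consists of $O(WmL)$ real numbers, which is $O(\log^3(3NT))$ for the Matérn kernel. The server broadcasts one point.

FTS [3] also uses one upload per agent, but it has no proved gain from collaboration. The protocol of Pavlovic, Salgia and Zhao [16] attains the centralized rate for general kernels. It uses a doubly logarithmic number of rounds and messages whose size scales with $\gamma_{NT}$, which is polynomial in $NT$ for the Matérn kernel.

## 4 Theoretical Results

For $r\ge1$, define
$$a_r=\frac{\eta^r}{1+\eta+\dots+\eta^{r-1}+2\eta^r},\qquad\rho_r=\max\Big\{1,\ \rho_{\rm cen},\ \rho_{\rm cen}\,(N/\Gamma)^{a_r}\Big\}.$$
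Our main result is the following. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Theorem 1.** *For every $(\kappa,p)$-regular class and all $N\ge1$, $T\ge\kappa$, $r\ge1$ and $d\ge0$,*
$$\mathcal R_r=\tilde\Theta\big(\rho_r+\min\{Td,\rho_{\rm solo}\}\big).$$
*The upper bound holds for every agent separately. For $r=1$, it is attained with at most one upload of $\tilde O(1)$ real numbers per agent and a broadcast of one point.*

For the Matérn kernel, $N\le\Gamma$ is equivalent to $T\ge N^{2\nu/D}$. In this range, identical agents using one round have total regret
$$\tilde O\big((NT)^{(\nu+D)/(2\nu+D)}\big),$$
which unlimited communication improves by at most logarithmic factors. The threshold is sharp: if $N>\Gamma$ and $\rho_{\rm cen}\ge1$, every fixed number of rounds loses a power of $N/\Gamma$.

The next theorem shows that the data-dependent call is needed.

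**Theorem 2.** *Let $\kappa=1$, as for both kernels. For all $N,T\ge1$, $r\ge0$ and $d\ge0$,*
$$\mathcal R_r^{\rm sch}=\tilde\Theta\big(\rho_r^{\rm sch}+\min\{Td,\rho_{\rm solo}\}\big),\qquad\rho_r^{\rm sch}=\max\big\{1,\ \rho_{\rm cen}N^{\eta^{r+1}}\big\}.$$

The case $r=0$ confirms that nothing is gained without communication. Suppose that $d=0$, $\rho_{\rm cen}\ge1$ and $T$ is at most polynomial in $N$. Then $(1+o(1))\log\log N/\log(1/\eta)$ scheduled rounds are necessary and sufficient to come within logarithmic factors of $\rho_{\rm cen}$. When $N\le\Gamma$, one triggered round replaces all of them.

FTS does not need to know $d$, and it converges however different the agents are. A small modification gives FSS both properties.

**Theorem 3.** *For the Matérn kernel and $T\ge N^{2\nu/D}$, there is a one-round triggered protocol that does not know $d$ and gives every agent expected regret*
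$$\tilde O\Big(\rho_{\rm cen}+T\min\big\{d,\ \rho_{\rm cen}^{-\nu/(\nu+D)}\big\}\Big).$$
*Its message sizes are as in Theorem 1.*

This bound is minimax optimal up to logarithms for all $d\le\varepsilon(T)$ simultaneously. By Theorem 1, that is the whole range in which collaboration helps in the worst case. Since $\rho_{\rm cen}\ge\sqrt T$ here, the bound is sublinear in $T$ for every $d$.

One might expect the one-round result to hold for every kernel with $\gamma_{NT}\ge N$. It does not.

**Proposition 1.** *Fix $r\ge1$ and a Matérn kernel $k$, with its values of $\eta$ and $\rho_{\rm cen}$. On $\mathcal X^{r+1}$, consider the additive kernel $\sum_{i=0}^rk(x^{(i)},x'^{(i)})$, whose information gain is within a factor $r+1$ of that of $k$. If $N\ge2$ and $\rho_{\rm cen}\ge1$, every triggered protocol with $r$ rounds has*
$$\mathbb ER_T\ge c_r\,\rho_{\rm cen}N^{\eta^{r+1}}$$
*for some common objective of RKHS norm at most $B$. The constant $c_r>0$ does not depend on $N$ or $T$.*

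## 5 Examples and Discussion

The table gives the exponent of $T$ in the minimax regret per agent when $d=0$.

| Setting | No round | 1 scheduled | 2 scheduled | 1 triggered | 2 triggered | Centralized |
|---|---|---|---|---|---|---|
| Matérn-5/2, $D=5$, $N=T$ | 3/4 | 9/16 | 33/64 | 1/2 | 1/2 | 1/2 |
| Matérn-5/2, $D=5$, $N=T^2$ | 3/4 | 3/8 | 9/32 | 1/3 | 3/11 | 1/4 |
| SE, $N=T$ | 1/2 | 1/4 | 1/8 | 1/4 | 1/8 | 0 |

For the SE kernel, which is the one studied in [3], both models give
$$\tilde\Theta\big(1+\sqrt T\,N^{-1/2+2^{-r-1}}\big).$$
For $T\ge N$, one round thus gains a factor $N^{1/4}$, whereas frequent communication gains $N^{1/2}$. Triggers help by at most logarithmic factors here, because there are too few separate regions to divide among the agents.

For bandits with $\kappa$ arms and $d=0$, Theorem 1 gives
$$\mathcal R_r=\tilde\Theta\Big(1+\sqrt{\kappa T/N}\,\max\{1,N/\kappa\}^{2^{-r-1}}\Big).$$
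One round therefore suffices whenever there are at least as many arms as agents.

Two qualifications apply. First, a triggered protocol assumes that agents can hear a call. In one-round FSS they need to listen at only $O(\log T)$ predetermined times, and listening is not counted as a round. Second, the hidden factors are polylogarithmic in $NT$, so the proved speedups are informative when $N$ exceeds a sufficiently large power of $\log T$.

## 6 Related Works

FBO was introduced in [3] and developed further in, for example, [4, 22]. Distributed kernel bandits are studied in [11, 16], and personalized continuum-armed bandits in [12]. For finite-armed bandits, Wang et al. [21] obtain near-optimal regret with communication independent of $T$, and Agarwal et al. [1] divide the arms among the agents and use $O(\log T)$ rounds. Salgia and Zhao [18] study the number of bits needed in linear bandits. To our knowledge, no earlier protocol attains the centralized minimax regret with one round, even with finitely many arms.

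Round complexity has been studied for best-arm identification [7, 20] and for instance-dependent regret [10]. The lower bounds there concern different criteria and do not conflict with Theorem 1. In batched bandits [5, 13, 17], the learner cannot adapt between batches, whereas our agents adapt to their own observations.

We use several existing ideas:

- Hillel et al. [7] give agents random subsets of arms in a one-round identification algorithm.
- Hadiji [6] and Zhu and Nowak [23] halve the number of arms while doubling the stage length, in single-agent adaptation problems.
- Our later rounds are batched elimination [5, 13, 17], and our scheduled protocol starts with a local phase, as in [21].
- Partitioning with local models appears in [9, 14].
- The hard functions follow [19], and the second-moment form of (R2) is close to the argument of Ma and Scarlett [15].
- Choosing a window without communication by pigeonhole follows the treatment of adaptive grids in [5].

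The new ingredients are the reference-cell trigger, the coverage bound that is uniform over the time of the call, and the bound on what silence reveals.

## 7 Conclusion and Future Works

We have determined, up to logarithmic factors, how the worst-case regret of FBO depends on the number of rounds. For Matérn kernels and long horizons, a single round with short messages is as good as centralization, provided that the agents choose its time. FSS is based on elimination, and we have not optimized its constants or its computation. It remains open whether a Thompson sampling protocol can attain the same guarantees. The corresponding trade-offs for asynchronous agents and for objectives drawn from a Gaussian process prior are also not settled here.

## Broader Impact

This work is theoretical. Fewer and shorter messages may reduce the cost of collaboration. The messages still depend on local data, and we make no formal privacy claim.

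## References

[1] M. Agarwal, V. Aggarwal, and K. Azizzadenesheli. Multi-agent multi-armed bandits with limited communication. *JMLR*, 2022.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[3] Z. Dai, B. K. H. Low, and P. Jaillet. Federated Bayesian optimization via Thompson sampling. *NeurIPS*, 2020.

[4] Z. Dai, B. K. H. Low, and P. Jaillet. Differentially private federated Bayesian optimization with distributed exploration. *NeurIPS*, 2021.

[5] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[6] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

[7] E. Hillel, Z. Karnin, T. Koren, R. Lempel, and O. Somekh. Distributed exploration in multi-armed bandits. *NeurIPS*, 2013.

[8] D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

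[9] D. Janz, D. Burt, and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*, 2020.

[10] N. Karpov and Q. Zhang. Communication-efficient collaborative regret minimization in multi-armed bandits. *AAAI*, 2024.

[11] C. Li, H. Wang, M. Wang, and H. Wang. Communication efficient distributed learning for kernelized contextual bandits. *NeurIPS*, 2022.

[12] W. Li, Q. Song, and J. Honorio. Personalized federated X-armed bandit. arXiv:2310.16323, 2023.

[13] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

[14] Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.

[15] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[16] N. Pavlovic, S. Salgia, and Q. Zhao. Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182, 2024.

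[17] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[18] S. Salgia and Q. Zhao. Distributed linear bandits under communication constraints. arXiv:2211.02212, 2022.

[19] J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[20] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.

[21] Y. Wang, J. Hu, X. Chen, and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.

[22] J. Wei, C. Li, and S. Wang. GUIDE-FBO: Guidance via uncertainty intervention and distributional exchange for federated Bayesian optimization. arXiv:2609.35038, 2026.

[23] Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

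## Appendix A: Proof of Lemma 1

**Finitely many arms.** Take all arms as $G$, the constants as $\mathcal P$, singleton cells, and the family of functions $\pm\delta\mathbf 1_{\{x\}}$.

**Common facts for the kernels.** In this appendix, constants may depend on $k$, $D$ and $B$. Let $S$ be the spectral probability density of $k$. Every $f\in\mathcal F$ can be written as
$$f(x)=\int\exp(\mathrm i\omega^\top x)\,g(\omega)S(\omega)\,d\omega,\qquad\int|g|^2S\le B^2.\tag{3}$$
Let $a=\min\{\nu,1\}$ for Matérn and $a=1$ for SE. Since $1-\cos v\le2|v|^a$ and $\int\|\omega\|^aS<\infty$,
$$|f(x)-f(x')|^2\le2B^2(1-k(x,x'))\le C\|x-x'\|^a.$$
A uniform grid of size polynomial in $2T$ therefore serves as $G$.

**Matérn kernel.** Here $S(\omega)\asymp(1+\|\omega\|^2)^{-\nu-D/2}$. Let $\mathcal P$ be the polynomials of degree at most $q=\lfloor\nu\rfloor$.

On a cube of diameter $w$, replace the exponential in (3) by its Taylor polynomial of degree $q$ about the center when $\|\omega\|\le1/w$, and by zero otherwise. Then take the real part. By Cauchy–Schwarz and $q+1>\nu$, the error is at most
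$$B\Big(\int\min\{1,(w\|\omega\|)^{2q+2}\}S(\omega)\,d\omega\Big)^{1/2}\le Cw^\nu.$$
Cubes of diameter at most $c\delta^{1/\nu}$ give (R1).

For (R2), fix a smooth $\varphi$ with compact support in $(0,1)^D$ and $0\le\varphi\le1=\max\varphi$. The Fourier formula for the RKHS norm gives $\|\varphi(\cdot/w)\|_k\le Cw^{-\nu}$ for $w\le1$.

For small $\delta$, let $1/w=\lfloor(B/(C\delta))^{1/\nu}\rfloor\ge1$. The translates of $\delta\varphi(\cdot/w)$ to the $w^{-D}\ge c\delta^{-D/\nu}$ subcubes of side $w$ lie in $\mathcal F$ and have disjoint supports. These *bumps* and their negatives satisfy (R2).

**SE kernel.** With length scale $l$, the density $S$ is that of $\mathcal N(0,l^{-2}I)$. Replace the exponential in (3) by its Taylor polynomial of degree $q-1$ at the origin. The error is at most
$$\frac{B}{q!}\big(\mathbb E|\omega^\top x|^{2q}\big)^{1/2}\le\frac{B(2D/l^2)^{q/2}}{\sqrt{q!}}.$$
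Since $m\le q^D$, taking $q=\lceil C\log(3T)\rceil$ gives (R1) with a single cell.

Let $h=k(\cdot,\mathbf 0)-k(\cdot,\mathbf 1)$. This function changes sign under $x\mapsto\mathbf 1-x$, so $\max h=\max(-h)=\|h\|_\infty>0$. The pair $\pm\delta h/\|h\|_\infty$ gives (R2). ∎

## Appendix B: Proofs of the Upper Bounds

Since $a_r\le\eta^r\le2^{-r}$ and $\Gamma\ge1$, both $\rho_r$ and $\rho_r^{\rm sch}$ are at most $\rho_{\rm solo}$. For $r\ge r_0:=\lceil\log_2\log_2(4N)\rceil$, both are within a factor two of $\max\{1,\rho_{\rm cen}\}$. We may therefore assume $r\le r_0$ in this appendix.

We begin with the schedule.

**Lemma 2.** *Let $\max\{1,\rho_{\rm cen}\}\le\rho\le T$.*

1. *The sequence (2) satisfies $1\le t_1\le t_2\le\dots\le T$ and $1\ge\delta_0\ge\delta_1\ge\dots\ge\rho/T$. Also $\delta_i\ge\varepsilon(Nt_i)$ for $i\ge1$.*
2. *If $\rho\ge\rho_r$, then $t_{r+1}=T$.*
3. *If $\rho=\rho_r>\max\{1,\rho_{\rm cen}\}$, then $t_1=\rho^2$ and $t_{i+1}\varepsilon(Nt_i)=\rho$ for $1\le i\le r$.*

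*For $\kappa=1$, the same statements hold with $\rho^2$ replaced by $\rho^{1/(1-\eta)}$, including in (2), and $\rho_r$ replaced by $\rho_r^{\rm sch}$.*

*Proof.* Put $\theta=\rho/\rho_{\rm cen}\ge1$, $\tau_1=\rho^2/T=\theta^2\Gamma/N$ and $\tau_{i+1}=\theta\tau_i^\eta$. By induction, $t_i=T\min\{1,\tau_i\}$. Part 1 follows from (2), from $t_1\ge\rho$, and from $\theta\tau^\eta\ge\tau$ on $(0,1]$.

Solving the recursion gives
$$\tau_{r+1}=(\theta^{1/a_r}\Gamma/N)^{\eta^r},$$
which proves part 2. In part 3, $\tau_{r+1}=1$. Backward induction gives $\tau_i=(\tau_{i+1}/\theta)^{1/\eta}\le1$, so no truncation occurs.

In the scheduled version, $\tau_1=(\theta N^{-\eta})^{1/(1-\eta)}$ and $\tau_{r+1}=(\theta N^{-\eta^{r+1}})^{1/(1-\eta)}$. The same argument applies. ∎

Write $f=f_1$, fix $x^*\in\arg\max_Gf$, and call $\Delta(x)=f(x^*)-f(x)$ the *gap* of $x$. Any agent's instantaneous regret at $x\in G$ is at most $\Delta(x)+2d+1/T$.

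**Lemma 3.** *With probability at least $1-1/(2T)$, every estimate used for filtering at a level $\lambda$, with cells of resolution $\delta$, is within $\lambda/16+\delta/128+d$ of $f$. If agent $n$ formed the estimate alone, it is also within $\lambda/16+\delta/128$ of $f_n$.*

*Proof.* Apply the spanner identity to the approximation of $f_n$ in (R1). The mean of a sweep by agent $n$ is then within $\delta/128$ of $f_n$, and hence within $\delta/128+d$ of $f$. At each point, the sweep's noise is Gaussian with variance at most $m\sigma^2$.

The sets being swept and the numbers of sweeps do not depend on the noise of the sweeps being averaged. Neither does the call in step 1(d) depend on the sweeps of step 1(c). Conditionally on these choices, the noise in an average of at least $b(\lambda)$ sweeps exceeds $\lambda/16$ in absolute value with probability at most
$$2\exp\Big(-\frac{b(\lambda)\lambda^2}{512m\sigma^2}\Big)\le2\exp(-L).$$
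There are at most $(3NT)^C$ pairs of an estimate and a point, so a union bound finishes the proof. ∎

If $\delta\le4\lambda$, an agent's own estimates are therefore within $\lambda/8$ of $f_n$. If also $d\le\lambda/32$, all estimates are within $\lambda/8$ of $f$.

**Lemma 4.** *Suppose an agent eliminates down to level $\lambda$ on a set $A$ that meets at most $k$ cells. Suppose its estimate at each level $\lambda'$ is within $\lambda'/8$ of a function $g$ with $|g|\le B$. Then its survivors $A'$ satisfy*
$$\{x\in A:g(x)\ge\max_Ag-\lambda/4\}\subset A'\subset\{x\in A:g(x)\ge\max_Ag-\lambda\}.$$
*The elimination takes $\tilde O(k/\lambda^2)$ steps and has regret $\tilde O(k/\lambda)$ relative to $\max_Ag$. The inclusions also hold for a single filtering at level $\lambda$.*

*Proof.* Estimated differences at level $\lambda'$ have error at most $\lambda'/4$. Filtering therefore keeps every point within $\lambda'/4$ of the maximum, and removes every point more than $3\lambda'/4$ below it. In particular the maximizer always survives, and the inclusions follow by induction.

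Level $\lambda'$ uses at most $kmb(\lambda')$ queries. Each has regret at most $2\lambda'$, or at most $2B$ at the first level. Summing the geometric series gives both bounds. ∎

An isolated agent can eliminate on $G$ with resolution and final level $\lambda$, the power of two in $[\varepsilon(T),2\varepsilon(T))$, and then wait. By Lemmas 3 and 4 and (1), its regret is
$$\tilde O(\kappa\lambda^{-1-p}+T\lambda)=\tilde O(\rho_{\rm solo}).$$
If $N<M$, this is $\tilde O(\rho_{\rm cen})$, and all our upper bounds follow. **From now on, assume $N\ge M$.**

We next analyze the stages of FSS. Let $K$ be the number of cells of resolution $\delta_1$. We have $\rho\delta_0=\rho^2/t_1\ge1$, so $k_j\le2\rho\lambda_j$ and $\ell_j=\tilde O(\rho/\lambda_j)$ for $j\le J$.

By (R1), (1) and Lemma 2, $K\le C_0Nt_1\delta_1^2$. Using $t_1\le\rho^2$ for the first inequality below, and $t_1\delta_1^2\le\rho\delta_0\le k_j$ for the second, we get
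$$K\le C_0N\rho^2\delta_1^2,\qquad K\le C_0Nk_j\quad(j\le J).\tag{4}$$

Call a cell *$\lambda$-good* if it contains a point of gap at most $\lambda$. Let $q(\lambda)\ge1/K$ be the fraction of such cells. Call an agent a *holder* in a stage if the cell of $x^*$ is among its extra cells. We may regard the lists of all stages as drawn in advance.

**Lemma 5.** *With probability at least $1-1/(2T)$, the following hold in every stage $j\le J$.*

1. *If $q(\lambda_j)<1/(2k_j)$, some holder has no $\lambda_j$-good reference cell.*
2. *If $j\ge1$ and $q(\lambda_{j-1})\ge1/(2k_{j-1})$, every agent has a $\lambda_{j-1}$-good extra cell.*
3. *If $q(\lambda_j/4)>L/k_j$, every agent has a $(\lambda_j/4)$-good reference cell.*
4. *If $q(\lambda_j/4)\le L/k_j$, every list has at most $W-2$ cells that are $(\lambda_j/4)$-good, and there are at least $Nk_j/(4LK)$ holders.*

*Proof.* An agent is a holder with probability
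$$\pi_j=1-(1-1/K)^{Mk_j}\ge\tfrac12\min\{1,Mk_j/K\}.$$
By (4) and $N\ge M$, we have $N\pi_j\ge8L$.

In part 1, each agent independently has the stated property with probability at least $\pi_j/2$. The failure probability is at most $\exp(-4L)$.

Since $k_{j-1}\le2k_j$, part 2 fails with probability at most $N\exp(-M/4)$. Part 3 fails with probability at most $N\exp(-L)$.

In part 4, the number of good draws in a list is binomial with mean at most $(M+1)L$. By the Chernoff bound, it exceeds $2(M+1)L=W-2$ with probability at most $\exp(-L)$. Also $1/K\le q(\lambda_j/4)\le L/k_j$, which gives $\pi_j\ge k_j/(2LK)$. There are fewer than $N\pi_j/2$ holders with probability at most $\exp(-N\pi_j/8)\le\exp(-L)$.

A union bound over the agents and the $J+1\le1+\log_2T$ stages completes the proof. ∎

The next lemma shows that the call comes early enough to control regret and late enough to cover $x^*$.

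**Lemma 6.** *On the events of Lemmas 3 and 5, suppose that stage $j$ is started and $d\le\lambda_j/128$.*

1. *Every list in stage $j$ contains a point of gap $O(\lambda_j)$, and each agent's sum of gaps in the stage is $\tilde O(\rho)$.*
2. *If the stage ends before step $T$ with a call, then $x^*$ is covered by at least $b(\delta_1)$ reported sweeps.*

*Proof.* Every level $\lambda$ used in stages $0,\dots,j$ satisfies $\delta_1\le4\lambda$ and $d\le\lambda/32$. Lemma 4 therefore applies with $g=f$.

*Part 1.* For $j=0$, all gaps are at most $2B$. For $j\ge1$, nobody called in stage $j-1$. A holder in that stage with no $\lambda_{j-1}$-good reference cell would have called, by Lemma 4. Lemma 5(1) thus gives $q(\lambda_{j-1})\ge1/(2k_{j-1})$. By Lemma 5(2), every list in stage $j$ contains a point of gap at most $2\lambda_j$.

By Lemma 4, the sum of gaps, including the final sweeps and the waiting, is
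$$\tilde O(k_j/\lambda_j)+O(\ell_j\lambda_j)=\tilde O(\rho).$$

*Part 2.* We first show that $q(\lambda_j/4)\le L/k_j$.

Suppose $j<J$ and the inequality fails. By Lemma 5(3), every agent has a point of gap at most $\lambda_j/4$ in a reference cell. This point survives level $\lambda_j$, so nobody calls, a contradiction.

Suppose $j=J$. Since $\ell_J\ge s_J\ge4\rho/\lambda_J>t_1$ and the stage ends before step $T$, we have $t_1=\rho^2$. Then $\lambda_J<2/\rho$, so $k_J\le2\le L$, and the inequality is immediate.

Now Lemma 5(4) applies. A holder's final survivors include $x^*$ and meet only $(\lambda_j/4)$-good cells, of which its list has at most $W$. Every holder therefore makes $s_j$ sweeps that cover $x^*$. By (4), the total number of these sweeps is at least
$$\frac{Nk_j}{4LK}\,s_j\ \ge\ \frac{N\rho\lambda_j}{4LC_0N\rho^2\delta_1^2}\cdot\frac{4C_0LH\rho}{\lambda_j}\ =\ \frac H{\delta_1^2}.$$
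This number is an integer, so it is at least $b(\delta_1)$. ∎

**Upper bound of Theorem 1.** Take $\rho=\max\{\rho_r,128Td\}$. If $\rho>\rho_{\rm solo}$, let the agents work alone. Otherwise run FSS. Then $d\le\delta_i/128$ for all $i$, and $d\le\lambda_j/128$ for all $j\le J$.

Work on the events of Lemmas 3 and 5. By Lemma 6, the stages together cost each agent $\tilde O(\rho)$. If the first round occurs before step $T$, then $x^*$ is covered. By Lemma 4, $A_1$ then contains $x^*$ and has gaps at most $\delta_1$.

Suppose $A_{i-1}$ contains $x^*$ and has gaps at most $\delta_{i-1}=\rho/t_i$. By (1) and Lemma 2, survey $i$ consists of $\tilde O(\kappa\delta_i^{-2-p})=\tilde O(Nt_i)$ sweeps. It lasts $\tilde O(t_i)$ steps and costs each agent $\tilde O(\rho)$. It covers $x^*$ exactly $b(\delta_i)$ times, so $A_i$ contains $x^*$ and has gaps at most $\delta_i$.

After round $r$, the gap is at most $\delta_r=\rho/T$ by Lemma 2(2). Each agent's regret is therefore $\tilde O(\rho)+2Td+1=\tilde O(\rho)$. The failure events add at most $2B$ in expectation. The message sizes were counted in Section 3.3. ∎

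**Upper bound of Theorem 2.** Take $\rho=\max\{\rho_r^{\rm sch},128Td\}$. If $r=0$ or $\rho>\rho_{\rm solo}$, let the agents work alone. Otherwise use the scheduled version of (2), in which $t_1\le\rho^{1/(1-\eta)}$ and hence $\delta_0\ge\varepsilon(t_1)$.

Each agent first eliminates on all of $G$, with resolution and final level $\lambda_J\in[\delta_0,2\delta_0)$, and waits until a common predetermined time. By (1) and Lemma 4, this takes $\tilde O(t_1)$ steps and costs $\tilde O(t_1\delta_0)=\tilde O(\rho)$. It leaves agent $n$ with a set $A^n\ni x^*$ whose gaps are at most $2\delta_0$.

The agents now run surveys at levels $\delta_1,\dots,\delta_r$, holding the sets $A^n$ in the first survey. The preceding induction applies from $i=1$, and all rounds have predetermined times. ∎

**Proof of Theorem 3.** Take $r=1$ and $\rho=\rho_{\rm cen}\ge\sqrt T$, so that $\delta_0=\delta_1=\rho/T$. Modify FSS in three ways.

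1. Each agent first eliminates on $G$ with resolution and final level $\lambda_{\rm w}$, the power of two in $[\rho^{-1/(1+p)},2\rho^{-1/(1+p)})$. This warm-up is padded to a fixed length $\tilde O(\lambda_{\rm w}^{-2-p})$ and costs $\tilde O(\rho)$. The agent keeps one survivor as its *safe point*.
2. In each stage, the agent adds two cells to its list: that of its safe point and, for $j\ge1$, that of a final survivor of the preceding stage.
3. After the round, the agent eliminates among its safe point, a final survivor of the last stage, and the broadcast point. It treats them as singleton cells, stops at a level of order $T^{-1/2}$, and then waits.

The values of $W$ and $\ell_j$ leave room for the two added cells, so Lemma 6 still holds. Work on the events of Lemmas 3 and 5.

Fix an agent $n$. Let $\mu_j$ be the smallest value of $\max_Gf_n-f_n$ on its list in stage $j$, and let $\mu_{\rm fin}$ be the smallest value on its three final points. For every $d$, Lemma 4 applies with $g=f_n$. Stage $j$ therefore costs $\tilde O(\rho)$ plus $\mu_j$ per executed step. The final phase costs $\tilde O(\sqrt T)$ plus $\mu_{\rm fin}$ per step.

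The safe point gives $\mu_j,\mu_{\rm fin}\le\lambda_{\rm w}$. Since $1/(1+p)=\nu/(\nu+D)$, this proves the bound $\tilde O(\rho+T\rho^{-\nu/(\nu+D)})$.

It remains to prove the bound $\tilde O(\rho+Td)$. Call stage $j$ *early* if $\lambda_j\ge128d$. By Lemma 6, the early stages together cost $\tilde O(\rho)+2Td$.

If an early stage ends before step $T$ with a call, then $x^*$ is covered. By Lemma 3, the broadcast point has gap $O(\delta_1+d)$. Hence $\mu_{\rm fin}=O(\rho/T+d)$, as required.

Otherwise, either the run ends in an early stage, or a first non-early stage $j_0$ is started. In the latter case $\mu_{j_0}=O(d)$. For $j_0=0$ this holds because $d>1/128$. For $j_0\ge1$ it follows from Lemma 6(1) in stage $j_0-1$, the survivor carried forward, and $\lambda_{j_0}<128d$.

Each subsequent stage $j$ increases this minimum by at most $\lambda_j/4$, and $\sum_{j\ge j_0}\lambda_j=O(d)$. All later values of $\mu_j$, and $\mu_{\rm fin}$, are therefore $O(d)$. The failure events and the restriction to $G$ add $O(1)$. ∎

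## Appendix C: Proofs of the Lower Bounds

Write $\mathbb P_h$ for the law of a run in which every agent has objective $h$. Let $\mathcal H_s$ consist of all random seeds and all observations through step $s$. For integers $0\le s\le u\le T$ with $u\ge1$, let $Q(s,u)$ be the event that no round is held after any step $t$ with $s<t<u$.

The *isolated continuation* of agent $n$ starts from $\mathcal H_s$, including any round held after step $s$. It then follows the protocol through step $u$ as though no further round were held. Where the protocol does not specify this behavior, we extend it arbitrarily.

Let $E_n$ be the event that this continuation makes a call after some step $t$ with $s<t<u$. Given $\mathcal H_s$, the continuations of different agents are independent. They agree with the real run until the first call. Hence $Q(s,u)=\bigcap_nE_n^c$, and on this event they agree with the real run through step $u$.

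The first lemma bounds how much a weak signal can reduce the probability of silence.

**Lemma 7.** *Let $\zeta\in(0,1/24]$ and $\|h\|_\infty\le\delta$, and suppose that*
$$v:=\frac{u\delta^2}{\sigma^2}\le\frac{\zeta^2}{32\log(N/\zeta)}.$$
*Fix $n$, and put $\Pi_h=\prod_{i\ne n}\mathbb P_h(E_i^c\mid\mathcal H_s)$. Then $\Pi_h\ge\Pi_0-2\zeta$ for every value of $\mathcal H_s$.*

*Proof.* Condition on $\mathcal H_s$. Let $\alpha_i$ and $\beta_i$ be the probabilities of $E_i$ under $\mathbb P_0$ and $\mathbb P_h$, respectively.

Under $\mathbb P_h$, with noises $\xi_t$, the log-likelihood ratio of agent $i$'s continuation is
$$\sum_t\frac{h(x_{i,t})\xi_t}{\sigma^2}+\sum_t\frac{h(x_{i,t})^2}{2\sigma^2}.$$
The first sum is sub-Gaussian with variance proxy $v$, and the second is at most $v/2\le\zeta/4$. The total therefore exceeds $\zeta/2$ with probability at most $\exp(-\zeta^2/(32v))\le\zeta/N$. Since $\exp(\zeta/2)\le1+\zeta$,
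$$\beta_i\le(1+\zeta)\alpha_i+\zeta/N.$$

Let $U_i$, for $i\ne n$, be independent and uniform on $[0,1]$. Then $\Pi_0-\Pi_h$ is at most the probability that $U_i>\alpha_i$ for all $i$ and $U_i\le\beta_i$ for some $i$. Thus
$$\Pi_0-\Pi_h\le\sum_{i\ne n}(\beta_i-\alpha_i)_+\prod_{i'\ne i,n}(1-\alpha_{i'})\le\zeta+\zeta\sum_{i\ne n}\alpha_i\prod_{i'\ne i,n}(1-\alpha_{i'}).$$
The last sum is the probability that exactly one of the events $U_i\le\alpha_i$ occurs, so it is at most one. ∎

The next lemma turns a window without communication into regret.

**Lemma 8.** *Suppose $\mathbb P_0(Q(s,u))\ge\alpha>0$.*

1. *If the protocol is scheduled, or if $u\le s+1$, some common objective in $\mathcal F$ gives*
$$\mathbb ER_T\ge c\alpha^2u\min\{1,\varepsilon(Ns+u)\}.$$
2. *For every triggered protocol, some common objective in $\mathcal F$ gives*
$$\mathbb ER_T\ge c\alpha^2u\min\Big\{\varepsilon(Ns+u),\ \big(u\log(24N/\alpha)\big)^{-1/2}\Big\}.$$

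*Proof.* Set $\zeta=\alpha/24$. Let $\delta$ be $c'\zeta$ times the minimum in the relevant statement, where $c'\le1/C_0$ is a small constant. Fix an agent $n$. For $h\in\mathcal F_\delta$, put
$$Y_h=\frac1{2\delta u}\sum_{t=1}^u\big(\max h-h(x_{n,t})\big)\in[0,1],$$
using the isolated continuation after step $s$. By (R2), $\operatorname{avg}_hY_h\ge1/4$ for every fixed sequence of queries.

Let $Z$ consist of $\mathcal H_s$ and agent $n$'s continuation. It contains at most $Ns+u$ observations. The chain rule for relative entropy and (R2) give
$$\operatorname{avg}_h\mathrm{KL}(\mathbb P_0^Z\,\|\,\mathbb P_h^Z)\le\frac{C_0(Ns+u)\delta^{2+p}}{2\sigma^2\kappa}\le\frac{C_0(c'\zeta)^2}{2\sigma^2}.$$
For small $c'$, the inequalities of Pinsker and Jensen then give $\operatorname{avg}_h\mathrm{TV}(\mathbb P_0^Z,\mathbb P_h^Z)\le\zeta$.

In part 1, the events $E_i$ are determined by $\mathcal H_s$, so $\Pi_h=\Pi_0$. In part 2, Lemma 7 applies for small $c'$. Write $Q=Q(s,u)$. In both cases, conditional independence gives
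$$\begin{aligned}
\operatorname{avg}_h\mathbb E_h[\mathbf 1_QY_h]
&=\operatorname{avg}_h\mathbb E_h[\mathbf 1_{E_n^c}\Pi_hY_h]\\
&\ge\operatorname{avg}_h\mathbb E_h[\mathbf 1_{E_n^c}\Pi_0Y_h]-2\zeta\\
&\ge\operatorname{avg}_h\mathbb E_0[\mathbf 1_{E_n^c}\Pi_0Y_h]-3\zeta\\
&\ge\mathbb P_0(Q)/4-3\zeta\ \ge\ \alpha/8.
\end{aligned}$$
The third line uses that $\mathbf 1_{E_n^c}\Pi_0Y_h$ is a $[0,1]$-valued function of $Z$.

Agent $n$'s real regret is at least $2\delta u\mathbf 1_QY_h$. Averaging over $n$ shows that $\mathbb E_hR_T\ge\alpha\delta u/4$ for some $h$. ∎

The last lemma accounts for heterogeneity.

**Lemma 9.** *With any number of rounds, the minimax regret is at least $c\min\{Td,\rho_{\rm solo}\}$.*

*Proof.* Assume $d>0$, and let $\delta=\min\{d/2,c'\varepsilon(T)\}$. Draw the objectives independently and uniformly from $\mathcal F_\delta$. Any two of them differ by at most $d$.

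Fix $n$ and condition on the other objectives. Compare the run in which $f_n=h$ with the run in which $f_n=0$. Only agent $n$'s $T$ observations contribute to the relative entropy. As in Lemma 8, the average total variation distance is at most $1/8$ for small $c'$.

Define $Y_h$ from the real queries, with $u=T$. Its expectation when $f_n=h$, averaged over $h$, is at least $1/4-1/8$. Every agent's average regret is therefore at least $T\delta/4$. ∎

**Lower bounds of Theorems 1 and 2.** By Lemma 9, it suffices to prove the bounds $\rho_r$ and $\rho_r^{\rm sch}$ for identical agents.

The events $Q(0,1)$ and $Q(T,T)$ are certain. Lemma 8(1) therefore gives the lower bound $c\max\{1,\rho_{\rm cen}\}$ for every protocol. This settles the case $r\ge r_0$. It also settles the case in which the claimed rate equals $\max\{1,\rho_{\rm cen}\}$.

In the remaining case, let $\rho$ be the claimed rate, and take the corresponding sequence $t_i$ from Lemma 2(3). Put $u_0=0$ and $u_i=\lceil t_i\rceil\le2t_i$ for $1\le i\le r+1$. We have
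$$u_{i+1}\varepsilon(Nu_i)\ge\rho/2\quad(1\le i\le r),\qquad u_{i+1}\varepsilon(u_{i+1})\ge t_1^{1-\eta}\ge\rho\quad(0\le i\le r).$$
Since $\varepsilon(v+v')\ge\frac12\min\{\varepsilon(v),\varepsilon(v')\}$, it follows that
$$u_{i+1}\,\varepsilon(Nu_i+u_{i+1})\ge\rho/4\qquad(0\le i\le r).\tag{5}$$

The $r+1$ intervals $(u_i,u_{i+1})$ are disjoint, and at most $r$ rounds occur. Hence $\mathbb P_0(Q(u_i,u_{i+1}))\ge1/(r+1)$ for some $i$. For scheduled protocols, Lemma 8(1) and (5) give
$$\mathcal R_r^{\rm sch}\ge\frac{c\,\rho_r^{\rm sch}}{(r+1)^2}.$$
For triggered protocols we also have $\sqrt{u_{i+1}}\ge\sqrt{t_1}=\rho$. Lemma 8(2) and (5) give
$$\mathcal R_r\ge\frac{c\,\rho_r}{(r+1)^2\sqrt{\log(24N(r+1))}}.$$
Since $r<r_0$, both denominators are polylogarithmic in $N$. ∎

**Proof of Proposition 1.** The statement about information gain follows from
$$\det(I+A)\le\det(I+A+A')\le\det(I+A)\det(I+A')$$
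for positive semidefinite matrices $A,A'$. In the rest of this proof, constants may depend on $r$.

Take the scheduled sequence $u_i$ from the preceding proof. For $0\le i\le r$, set $v_i=Nu_i+u_{i+1}$ and $\delta^{(i)}=c'\varepsilon(v_i)$. Independently for each $i$, draw $h_i$ uniformly from the positive bumps of height $\delta^{(i)}$ in Appendix A, constructed for the norm bound $B/\sqrt{r+1}$. There are $K_i\ge c(\delta^{(i)})^{-p}$ such bumps. The common objective
$$f(x)=\sum_{i=0}^rh_i(x^{(i)})$$
has norm at most $B$ for the additive kernel.

Under this random objective, some event $Q=Q(u_i,u_{i+1})$ has probability at least $\alpha=1/(r+1)$. Fix this $i$ and an agent $n$. Let $F$ be the fraction of its first $u_{i+1}$ queries whose $i$-th component lies in the support of $h_i$, using the isolated continuation after step $u_i$.

If the $i$-th summand is deleted from the objective, the queries are independent of $h_i$, so $\mathbb EF\le1/K_i$. Restoring the summand changes the joint law of the bumps, $\mathcal H_{u_i}$ and agent $n$'s continuation by a relative entropy of at most
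$$\frac{v_i(\delta^{(i)})^2}{2\sigma^2K_i}\le C(c')^{2+p}.$$
Since $p>0$, both this quantity and $1/K_i$ tend to zero with $c'$, uniformly in $N$ and $T$. For small $c'$, Pinsker's inequality therefore gives $\mathbb EF\le\alpha/2$ under the full objective.

Instantaneous regret is the sum of the nonnegative regrets of the components. Agent $n$'s expected regret is thus at least
$$\delta^{(i)}u_{i+1}\,\mathbb E[\mathbf 1_Q(1-F)]\ \ge\ \delta^{(i)}u_{i+1}\alpha/2\ \ge\ c_r\,\rho_r^{\rm sch},$$
where the last step is (5). Averaging over the agents and choosing an objective at least as bad as the average completes the proof. ∎
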